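\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\title{A sharp lower bound on the Wasserstein reconstruction error\\ of chains of projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand\var[1]{\mathsf{#1}}
\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\Z{\mathbb{Z}}
\newcommand\E{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sinc}{sinc}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\maketitle

\begin{abstract}
Distributional PCA has a closed form because the Wasserstein reconstruction
error of an orthogonal projection equals its pointwise error. We show how much
of this identity survives when \(N\) projections are applied in succession. For
projections onto arbitrary closed convex sets, and more generally for proximal
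maps, the two errors differ by a factor of at most \(N\), for every distribution
in every dimension. We find the best factor exactly for \(N=2\), where it is the
square root of the golden ratio, and for all large \(N\), where it is
\(4N/\pi^2+O(1)\). In these cases the worst instance consists of a Gaussian and
\(N\) lines in the plane.
\end{abstract}

\section{Introduction}

Consider a dataset of random variables \(\{\var{x}_1,\ldots,\var{x}_n\}\) in
\(\R^d\), with means \(\mu_i\) and covariances \(\Sigma_i\). \citet{niculae}
defines its principal components as the leading eigenvectors of
\[
S=\sum_i\left(\mu_i\mu_i^\top+\Sigma_i\right),
\]
and obtains them both by maximizing variance and by minimizing a Wasserstein
reconstruction error. The two derivations agree because every orthogonal
projection \(Q\) satisfies
\begin{equation}\label{eq:one}
W_2^2(\var{x},Q\var{x})=\E\|\var{x}-Q\var{x}\|^2 .
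\end{equation}
For a general map only ``\(\le\)'' holds: a rotation moves the samples of an
isotropic Gaussian at no Wasserstein cost. We ask how far the reverse inequality
extends to maps \(T=P_N\circ\cdots\circ P_1\) built in stages, such as:
\begin{itemize}
\item Several rounds of linear reduction (e.g., removing nuisance directions
before or after PCA),
\item Reduction combined with convex constraints or shrinkage (e.g., clipping,
nonnegativity, soft thresholding).
\end{itemize}
Each stage is an optimal transport map, but the composition usually is not.

Let \(K_N\) be the least constant such that
\(\E\|\var{x}-T\var{x}\|^2\le K_N^2\,W_2^2(\var{x},T\var{x})\) for all such
chains and all \(\var{x}\). It is not evident that \(K_N\) is finite. Our main
result is that
\begin{equation}\label{eq:main}
\kappa_N\le K_N\le N,\qquad\text{where}\quad
\kappa_N=\max_{0\le\gamma\le\pi/2}
\left|\frac{1-(e^{i\gamma}\cos\gamma)^N}{1+(e^{i\gamma}\cos\gamma)^N}\right|
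=\frac{4N}{\pi^2}+O(1),
\end{equation}
and that \(K_N=\kappa_N\) for \(N=1\), for \(N=2\), and for all sufficiently
large \(N\). After some background, we treat linear maps, two stages, and
arbitrarily many stages. We then show that three natural relaxations of the
assumptions each make the constant infinite.

\section{Background}

All random variables have finite second moments. We write
\(W_2^2(\var{x},\var{y})\) for the minimum of \(\E\|\var{x}'-\var{y}'\|^2\) over
all couplings \((\var{x}',\var{y}')\) of the laws of \(\var{x}\) and
\(\var{y}\).

\paragraph{Proximal maps.}
The proximal map of a proper, lower semicontinuous, convex function \(f\) is
\[
Pa=\arg\min\left\{f(y)+\tfrac12\|y-a\|^2 : y\in\R^d\right\}.
\]
It satisfies \(a-Pa\in\partial f(Pa)\). When \(f\) is the indicator of a
nonempty closed convex set, \(P\) is the projection onto that set. By a theorem
of \citet{moreau}, the proximal maps are exactly the 1-Lipschitz gradients of
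convex functions. In the language of optimal transport, they are the 1-Lipschitz
Brenier maps.

\paragraph{Turning a vector by projecting it.}
Identify \(\R^2\) with \(\C\), and let \(Q_j\) project onto the line
\(\R e^{ij\gamma}\). For \(\Lambda>0\), the map \(T=\Lambda Q_N\cdots Q_1\)
sends \(1\) to \(\zeta=\Lambda(e^{i\gamma}\cos\gamma)^N\). This is the classical
rotation of light by a stack of polarizers. If \(\var{x}\) is a standard
Gaussian on the real axis, then \(T\var{x}=\zeta\var{x}\). Two copies of
\(\var{x}\) can have any correlation in \([-1,1]\), so
\begin{equation}\label{eq:planar}
\E\|\var{x}-T\var{x}\|^2=|1-\zeta|^2,\qquad
W_2^2(\var{x},T\var{x})=\min\left\{|1-\zeta|^2,|1+\zeta|^2\right\}.
\end{equation}

\section{Deriving the sharp constant}

\begin{definition}[Error ratio]
For a Lipschitz map \(T:\R^d\to\R^d\), let \(K(T)\) be the least \(K\ge0\) such
that
\[
\E\|\var{x}-T\var{x}\|^2\le K^2\,W_2^2(\var{x},T\var{x})
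\quad\text{for all }\var{x},
\]
with \(K(T)=\infty\) if there is none. Let \(K_N\) be the supremum of
\(K(P_N\circ\cdots\circ P_1)\) over all dimensions \(d\) and all proximal maps
\(P_1,\ldots,P_N\).
\end{definition}

Taking \(\Lambda=1\) in \eqref{eq:planar} already gives \(K_N\ge\kappa_N\). We
begin the upper bounds with linear maps, for which there is a formula.

\begin{proposition}\label{prop:linear}
For \(A\in\R^{d\times d}\), the ratio \(K(A)\) is the least \(K\) such that
\begin{equation}\label{eq:ritt}
\|v-Av\|\le K\|zv-Av\|\qquad\text{for all }v\in\C^d\text{ and }|z|=1 .
\end{equation}
In particular, if \(A\) has no eigenvalue of modulus one other than possibly
\(1\), then
\[
K(A)=\sup\left\{\|(I-A)(zI-A)^{-1}\| : |z|=1,\ z\ne1\right\}.
\]
\end{proposition}

The proof starts by replacing distributions with periodic sequences.

\begin{lemma}\label{lem:cycle}
A Lipschitz map \(T\) has \(K(T)\le K\) if and only if, for every \(\ell\ge1\)
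and every sequence \((a^t)_{t\in\Z/\ell\Z}\) in \(\R^d\),
\begin{equation}\label{eq:cycle}
\sum_t\|a^t-Ta^t\|^2\le K^2\sum_t\|a^{t+1}-Ta^t\|^2 .
\end{equation}
\end{lemma}

\begin{proof} (of the lemma).
For necessity, take \(\var{x}\) uniform on the \(a^t\), and couple \(a^{t+1}\)
with \(Ta^t\). For sufficiency, first let \(\var{x}\) be uniform on a finite
list of points, with repetitions allowed. By Birkhoff's theorem, some optimal
coupling of \(\var{x}\) and \(T\var{x}\) is a permutation. Summing
\eqref{eq:cycle} over its cycles gives the required inequality. Such laws are
dense for \(W_2\), and both sides of the inequality are \(W_2\)-continuous
because \(T\) is Lipschitz.
\end{proof}

\begin{proof} (of the proposition).
Expand \(a^t=\sum_\omega\hat a(\omega)e^{i\omega t}\), where \(\omega\) ranges
over the multiples of \(2\pi/\ell\) in \([0,2\pi)\). By Parseval's identity,
\eqref{eq:cycle} follows by summing the square of \eqref{eq:ritt} with
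\(v=\hat a(\omega)\) and \(z=e^{i\omega}\).

Conversely, let \(\var{g}\) be a complex number with independent standard normal
real and imaginary parts, so that \(\E\|\re(\var{g}w)\|^2=\|w\|^2\) for
\(w\in\C^d\). The variable \(\var{x}=\re(\var{g}v)\) has the same law as
\(\re(\var{g}zv)\). Hence \(W_2(\var{x},A\var{x})\le\|zv-Av\|\), while
\(\E\|\var{x}-A\var{x}\|^2=\|v-Av\|^2\). The last formula restates
\eqref{eq:ritt} for \(z\ne1\), and the case \(z=1\) follows by continuity.
\end{proof}

We turn to nonlinear maps. With two stages we can allow arbitrary Lipschitz
constants.

\begin{proposition}\label{prop:two}
Let \(F_1,F_2\) be gradients of convex functions, with Lipschitz constants at
most \(L_1,L_2>0\), and let \(\Lambda=L_1L_2\). Then
\[
K(F_2\circ F_1)^2\le\frac{\Lambda+\sqrt{\Lambda^2+4}}{2},
\]
and equality is attained for all \(L_1,L_2\). In particular,
\(K_2^2=\kappa_2^2=(1+\sqrt5)/2\).
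\end{proposition}

A nonlinear map mixes the frequencies of a periodic sequence. The next lemma
lets us work with one frequency at a time nonetheless. Call
\(M:[0,2\pi]\to\C\) \emph{admissible} if
\[
M(\omega)=\sum_{s\in\Z\setminus\{0\}}m_s\left(1-e^{is\omega}\right)
\qquad\text{with } m_s\ge0,\quad\sum_s m_s<\infty .
\]
Equivalently, \(M\) is continuous, vanishes at both endpoints, and its Fourier
coefficients
\(\widehat M(s)=\frac1{2\pi}\int_0^{2\pi}M(\omega)e^{-is\omega}\,d\omega\) for
\(s\ne0\) are real, nonpositive and summable. From here on, \(z=e^{i\omega}\).

\begin{lemma}\label{lem:cert}
Let \(\Lambda>0\). Suppose that \(M_1,\ldots,M_N\) are admissible and that, for
all \(\omega\in[0,2\pi]\) and all scalars \(x_0,\ldots,x_N\in\C\),
\begin{equation}\label{eq:cert}
K^2|zx_0-\Lambda x_N|^2-|x_0-\Lambda x_N|^2
\ \ge\ \sum_{j=1}^N\re\left[M_j(\omega)\,\overline{(x_{j-1}-x_j)}\,x_j\right].
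\end{equation}
Then \(K(\Lambda P_N\circ\cdots\circ P_1)\le K\) for all proximal maps \(P_j\),
in every dimension.
\end{lemma}

\begin{proof} (of the lemma).
Let \(P_j\) be the proximal map of \(f_j\). Given a periodic sequence \((a^t)\),
put \(x_0^t=a^t\) and \(x_j^t=P_jx_{j-1}^t\). Since
\(x_{j-1}^t-x_j^t\in\partial f_j(x_j^t)\), every shift \(s\in\Z\) satisfies
\[
\sum_t\left\langle x_{j-1}^t-x_j^t,\ x_j^t-x_j^{t+s}\right\rangle
\ \ge\ \sum_t\left(f_j(x_j^t)-f_j(x_j^{t+s})\right)=0 .
\]
Multiply by the weight \(m_s\) of \(M_j\), sum over \(s\), and apply Parseval's
identity. With \(*\) denoting the conjugate transpose, this gives
\[
\sum_\omega\re\left[M_j(\omega)
\left(\hat x_{j-1}(\omega)-\hat x_j(\omega)\right)^*\hat x_j(\omega)\right]\ge0 .
\]
Now apply \eqref{eq:cert} to each coordinate of the vectors
\(\hat x_j(\omega)\), and sum over coordinates and frequencies. The right side
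sums to a nonnegative number, so the left side does too. By Parseval's identity
again, this is \eqref{eq:cycle}.
\end{proof}

When \(K>1\), the left side of \eqref{eq:cert} equals \(K^2-1\) times
\begin{equation}\label{eq:target}
|x_0|^2+|y|^2-2\re(\xi\bar x_0y),\qquad\text{where}\quad
y=\Lambda x_N,\quad \xi=\frac{K^2\bar z-1}{K^2-1}.
\end{equation}
Positive multiples of admissible functions are admissible, so we may use
\eqref{eq:target} in place of that side.

\begin{proof} (of the proposition).
The maps \(P_1=F_1/L_1\) and \(P_2=F_2(L_1\,\cdot)/\Lambda\) are proximal, and
\(F_2\circ F_1=\Lambda P_2\circ P_1\). Define \(K>1\) by
\(K^2-K^{-2}=\Lambda\), so that \(K^2\) is the claimed bound. Put
\(\epsilon=1/(K^2-1)\) and \(u=1-\bar z\). Then \(|u|^2=u+\bar u\) and
\(\xi=1-(1+\epsilon)u\), and
\[
-\bar u\xi=(1+\epsilon)u+\epsilon\bar u,\qquad
|\xi|^2=1+\epsilon(1+\epsilon)|u|^2,\qquad
1+2\epsilon=\Lambda\epsilon(1+\epsilon).
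\]
Thus \(M_1=2u\) and \(M_2=-2\Lambda\bar u\xi\) are admissible, and they satisfy
\[
\begin{aligned}
\re\left[M_1\overline{(x_0-x_1)}x_1\right]&=2\re(u\bar x_0x_1)-|u|^2|x_1|^2,\\
\re\left[M_2\overline{(x_1-x_2)}x_2\right]&=-2\re(\bar u\xi\bar x_1y)-(|\xi|^2-1)|y|^2 .
\end{aligned}
\]
Subtracting both lines from \eqref{eq:target} leaves
\(|x_0-ux_1-\xi y|^2\ge0\), so Lemma~\ref{lem:cert} applies.

For equality, take \(F_j=L_jQ_j\) in \eqref{eq:planar}, with
\(\cos\gamma=1/(K+K^{-1})\). Then \(|\zeta|\) equals
\(\rho=(K^2-1)/(K^2+1)\), and \(\cos2\gamma=-(1+\rho^2)/2\). Hence
\(|1\mp\zeta|^2=(1+\rho^2)(1\pm\rho)\), and the ratio of the two squared errors
is \((1+\rho)/(1-\rho)=K^2\).
\end{proof}

That proof compared each point of a cycle only with its two neighbors. For
longer chains we use every shift \(s\), with weights of order \(1/s^2\).

\begin{proposition}\label{prop:all}
For every \(N\ge1\), we have \(K_N\le N\).
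\end{proposition}

The intermediate variables in \eqref{eq:cert} are eliminated by a discrete
Wirtinger inequality with boundary terms.

\begin{lemma}\label{lem:wirt}
If \(0<|\gamma|<\pi/N\) and \(w_0,\ldots,w_N\in\C\), then
\[
\sum_{j=1}^N\left(\re(\bar w_{j-1}w_j)-\cos\gamma\,|w_j|^2\right)
\le\frac{\sin((N-1)\gamma)|w_0|^2+2\sin\gamma\,\re(\bar w_0w_N)-\sin((N+1)\gamma)|w_N|^2}
{2\sin N\gamma}.
\]
Both sides vanish when \(w_j=e^{ij\gamma}\).
\end{lemma}

\begin{proof} (of the lemma).
Write \(s_j=\sin j\gamma\), and let \(B_j\) be the right side with \(j\) in
place of \(N\). Then \(B_1\) is the first term of the sum. The identities
\(s_j^2-s_{j-1}s_{j+1}=s_1^2\) and \(s_j+s_{j+2}=2s_{j+1}\cos\gamma\) give, for
\(1\le j<N\),
\[
B_{j+1}-B_j-\re(\bar w_jw_{j+1})+\cos\gamma\,|w_{j+1}|^2
=\frac{|s_1w_0-s_{j+1}w_j+s_jw_{j+1}|^2}{2s_js_{j+1}}\ge0 .
\]
Summing over \(j\) proves the inequality. For \(w_j=e^{ij\gamma}\), each of these
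squares vanishes, as does each term of the original sum.
\end{proof}

\begin{proof} (of the proposition).
We apply Lemma~\ref{lem:cert} with \(\Lambda=1\). For \(N=1\), take \(K=1\) and
\(M_1=2(1-\bar z)\); the left side of \eqref{eq:cert} exceeds the right by
\(|1-\bar z|^2|x_1|^2\). The case \(N=2\) follows from
Proposition~\ref{prop:two}.

Let \(N\ge3\), and write \(\omega=\pi-2\nu\) with \(|\nu|\le\pi/2\), so that
\(\bar z=-e^{2i\nu}\). For \(0\le h<1/2\), the function
\(\omega\mapsto e^{2ih\nu}\cos\nu\) has Fourier coefficients
\begin{equation}\label{eq:coef}
\frac{(-1)^s}{\pi}\int_{-\pi/2}^{\pi/2}e^{2i(s+h)\nu}\cos\nu\,d\nu
=-\frac{2\cos\pi h}{\pi\left(4(s+h)^2-1\right)} .
\end{equation}
These are negative for \(s\ne0\), so the function is admissible. We take
\(K=N\), \(\psi=2\nu/N\), and \(M_j=4Ne^{i\psi}\cos\nu\) for all \(j\). By
continuity, it suffices to verify \eqref{eq:cert} for \(0<|\nu|<\pi/2\). Put
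\[
w_j=e^{ij\psi}x_j,\qquad
p=\frac{w_0-w_N}{2}\cos\nu,\qquad
q=\frac{w_0+w_N}{2},\qquad
\theta=\frac{N\sin\psi}{\sin\nu}.
\]
Concavity of the sine on \([0,\pi/2]\) gives \(\theta\ge2\). The left side of
\eqref{eq:cert} equals \(4N^2|q|^2-4|p+iq\sin\nu|^2\). By Lemma~\ref{lem:wirt}
with \(\gamma=\psi\), the right side is
\[
4N\cos\nu\sum_{j=1}^N\left(\re(\bar w_{j-1}w_j)-\cos\psi\,|w_j|^2\right)
\le 8N\cos\psi\,\re(\bar pq)+4\theta\left(|q|^2\sin^2\nu-|p|^2\right).
\]
The difference of the two sides is therefore at least four times
\[
(\theta-1)|p|^2-2\re\left[(N\cos\psi+i\sin\nu)\bar pq\right]
+\left(N^2-(\theta+1)\sin^2\nu\right)|q|^2 .
\]
This Hermitian form has a positive leading coefficient. Since
\(\theta\sin\nu=N\sin\psi\), its determinant is \((\theta-2)N^2\ge0\). Hence the
form is nonnegative.
\end{proof}

Letting the multipliers depend on the stage closes the remaining gap.

\begin{proposition}\label{prop:exact}
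There is an \(N_0\) such that \(K_N=\kappa_N\) for all \(N\ge N_0\). Moreover,
\(\kappa_N=4N/\pi^2+O(1)\).
\end{proposition}

\begin{proof}
Keep \(\Lambda=1\) and \(\omega=\pi-2\nu\). Write \(h=1/N\) and \(K=b/h\), where
\(b\in[1/4,1]\) will be chosen below. In smoothness arguments we treat \(h\) as a
real parameter near \(0\). Let \(\sinc t=(\sin t)/t\), with \(\sinc0=1\).

\emph{Step 1: multipliers that reproduce \eqref{eq:target}.}
From the definition of \(\xi\),
\[
-\xi=|\xi|e^{i\Psi},\qquad
\Psi=2\nu+\arg(b^2+h^2e^{-2i\nu}),\qquad
\sqrt{1-|\xi|^{-2}}=\frac{2bh\cos\nu}{|b^2+h^2e^{-2i\nu}|},
\]
where \(\arg\) is the principal argument. We seek angles \(\gamma,\delta\) with
\begin{equation}\label{eq:angles}
\gamma=h(\pi-\delta),\qquad \sin\delta=\sqrt{1-|\xi|^{-2}}\,\sin\gamma .
\end{equation}
Substitute \(\delta=h^2D\cos\nu\) and \(\gamma=h(\pi-\delta)\). It then suffices
that
\[
D\sinc\delta=\frac{2b(\pi-\delta)\sinc\gamma}{|b^2+h^2e^{-2i\nu}|}.
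\]
At \(h=0\) this equation reads \(D=2\pi/b\). By the implicit function theorem and
compactness, it has a unique nearby smooth solution \(D(h,b,\nu)\) for small
\(|h|\), all \(b\in[1/4,1]\) and all \(|\nu|\le2\). By uniqueness, \(D\) is even
in \(\nu\). Define
\[
\chi=\frac12\log\frac{\sin(\gamma+\delta)}{\sin(\gamma-\delta)},\qquad
m=\frac{2\sin\delta}{\sin(\gamma+\delta)},\qquad
M_j=m\,e^{ih\Psi}e^{(2j-1)h\chi}.
\]
We have
\(\sin(\gamma\pm\delta)=h(\pi-\delta\pm hD\cos\nu)\sinc(\gamma\pm\delta)\).
Therefore \(\chi/h\) and \(m/(h\cos\nu)\) extend to smooth functions of
\((h,b,\nu)\), with
\begin{equation}\label{eq:limits}
\frac{\chi}{h}\Big|_{h=0}=\frac{2\cos\nu}{b},\qquad
\frac{m}{h\cos\nu}\Big|_{h=0}=\frac4b .
\end{equation}

For large \(N\) and \(|\nu|<\pi/2\), we have \(0<\delta<\gamma<\pi/N\) and
\(m>0\). With \(w_j=e^{jh(\chi+i\Psi)}x_j\), the right side of \eqref{eq:cert}
equals
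\begin{equation}\label{eq:rhs}
m\sum_{j=1}^N\left(\re(\bar w_{j-1}w_j)-e^{-h\chi}\cos(h\Psi)\,|w_j|^2\right).
\end{equation}
Suppose for the moment that
\begin{equation}\label{eq:need}
e^{-h\chi}\cos(h\Psi)\ge\cos\gamma .
\end{equation}
Since \(N\gamma=\pi-\delta\), Lemma~\ref{lem:wirt} then bounds \eqref{eq:rhs}
from above by
\begin{equation}\label{eq:match}
|w_0|^2+\frac{2\sin\gamma}{\sin(\gamma+\delta)}\re(\bar w_0w_N)+e^{-2\chi}|w_N|^2
=|x_0|^2+2|\xi|\re(e^{i\Psi}\bar x_0x_N)+|x_N|^2 .
\end{equation}
The equality uses
\(\sin(\gamma+\delta)\sin(\gamma-\delta)=\sin^2\gamma-\sin^2\delta=|\xi|^{-2}\sin^2\gamma\),
which follows from \eqref{eq:angles}. The last expression in \eqref{eq:match} is
exactly \eqref{eq:target}. The endpoints \(\nu=\pm\pi/2\) follow by continuity.
It remains to arrange \eqref{eq:need} and to check admissibility.

\emph{Step 2: the choice of \(b\).}
Condition \eqref{eq:need} says that
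\[
G(h,b,\nu)=-\frac{\chi}{h}+\frac{\log\cos(h\Psi)-\log\cos\gamma}{h^2}
\]
is nonnegative. This function extends smoothly to \(h=0\), and by
\eqref{eq:limits},
\[
G(0,b,\nu)=\frac{\pi^2}{2}-2\nu^2-\frac{2\cos\nu}{b}.
\]
The implicit function theorem gives a smooth function \(b(h)\) with
\(b(0)=4/\pi^2\) and \(G(h,b(h),0)=0\). Fix \(b=b(h)\) from now on.

The function \(G\) is even in \(\nu\), so its zero at \(\nu=0\) is at least
double. It also vanishes at \(\nu=\pm\pi/2\) for every \(h\), because there
\(\delta=\chi=0\) and \(\Psi=\pm\pi\). Consequently
\[
H(h,\nu)=\frac{G(h,b(h),\nu)}{\nu^2(\pi^2/4-\nu^2)}
\]
extends to a smooth function. At \(h=0\),
\[
H(0,\nu)=\frac{\pi^2}{4}\cdot\frac{\sinc^2(\nu/2)-\sinc^2(\pi/4)}{\pi^2/4-\nu^2}.
\]
This is strictly positive on the closed interval \([-\pi/2,\pi/2]\), because
\(\sinc\) is positive with negative derivative on \((0,\pi/4]\). By compactness,
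\(H\) remains positive on that interval for small \(h\). This proves
\eqref{eq:need}.

\emph{Step 3: admissibility.}
By \eqref{eq:limits}, we can write
\[
M_j=\frac{4h}{b}\left(\cos\nu+R_j\right),\qquad
R_j=E\big(h,(2j-1)h,\nu\big)\cos\nu,
\]
where \(E(h,\tau,\nu)\) is smooth and \(E(0,\tau,\nu)=0\). The second argument
\((2j-1)h\) stays in \([0,2]\). Hence \(R_j\) and its first two derivatives in
\(\omega\) are \(O(h)\) on \([0,2\pi]\), uniformly in \(j\). Since \(R_j\)
vanishes at both endpoints, two integrations by parts give
\[
|\widehat R_j(s)|\le Ch/s^2\qquad(s\ne0)
\]
for an absolute constant \(C\). These coefficients are real, because replacing
\(\nu\) by \(-\nu\) conjugates \(M_j\). By \eqref{eq:coef}, the coefficients of
\(\cos\nu\) are at most \(-1/(2\pi s^2)\) for \(s\ne0\). So all the \(M_j\) are
admissible once \(Ch\le1/(2\pi)\). Lemma~\ref{lem:cert} now gives
\(K_N\le K=N\,b(1/N)\) for large \(N\).

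\emph{Step 4: equality.}
Take \(\nu=0\). Then \(z=-1\), \(\Psi=0\), and \(e^{-h\chi}=\cos\gamma\) by the
choice of \(b\). The values \(x_j=(e^{i\gamma}\cos\gamma)^j\) give
\(w_j=e^{ij\gamma}\), so \eqref{eq:match} vanishes by Lemma~\ref{lem:wirt}. Thus
\(K|1+x_N|=|1-x_N|\), and so \(K\le\kappa_N\). Since \(\kappa_N\le K_N\le K\),
all three are equal to \(N\,b(1/N)=4N/\pi^2+O(1)\).
\end{proof}

Finally, we show that the assumptions on the stages are needed.

\begin{proposition}\label{prop:fail}
The ratio of \(\E\|\var{x}-T\var{x}\|^2\) to \(W_2^2(\var{x},T\var{x})\) has no
finite bound on any of the following classes of maps \(T\):
\begin{enumerate}
\item[(a)] Compositions of two nearest-point projections onto closed, possibly
nonconvex, sets.
\item[(b)] Single firmly nonexpansive maps, i.e., averages of the identity and a
1-Lipschitz map.
\item[(c)] Compositions of three \(L\)-Lipschitz gradients of convex functions,
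for any fixed \(L>1\).
\end{enumerate}
\end{proposition}

\begin{proof}
(a) For small \(\epsilon>0\), project onto \(\{\pm(1,-\epsilon)\}\) and then onto
\(\{\pm(0,1)\}\). This sends \(\pm(2\epsilon,1)\) to \(\mp(0,1)\), with unique
nearest points at each stage. For \(\var{x}\) uniform on \(\pm(2\epsilon,1)\),
the pointwise error is at least \(2\), while
\(W_2(\var{x},T\var{x})\le2\epsilon\).

(b) Let \(T\) be multiplication by
\((1+e^{2i\gamma})/2=e^{i\gamma}\cos\gamma\) on \(\C\), and let \(\var{x}\) be a
centered isotropic Gaussian. Then \(T\var{x}\) has the law of
\(\var{x}\cos\gamma\). The ratio is therefore at least
\(\sin^2\gamma/(1-\cos\gamma)^2\), which diverges as \(\gamma\to0\).

(c) In \(\C^2\cong\R^4\), let \(v_j=(\sqrt{1-t},\sqrt t\,e^{2\pi ij/3})\) and
\(\lambda=v_j^*v_{j-1}=1-t+te^{-2\pi i/3}\). As real maps,
\(F_j=v_jv_j^*/|\lambda|\) are symmetric and positive semidefinite. Their norm is
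\(1/|\lambda|\), which is at most \(L\) for small \(t>0\). Since \(v_3=v_0\), the
product \(F_3F_2F_1\) rotates the plane \(\C v_0\) by the small nonzero angle
\(3\arg\lambda\). A centered isotropic Gaussian on this plane has positive
pointwise error and zero Wasserstein error.
\end{proof}

We have thus proved \eqref{eq:main}, with \(K_N=\kappa_N\) for \(N\le2\) and for
\(N\ge N_0\). We have not computed \(N_0\), and we leave open whether equality
holds for the finitely many values in between.

\section{Discussion}

\paragraph{Illustration.}
Let \(A\) be a product of \(N\) orthogonal projections, and put
\(e(A)=\tr\left((I-A)S(I-A)^\top\right)\). Summing our inequality over a dataset
gives
\[
K_N^{-2}\,e(A)\le\sum_iW_2^2(\var{x}_i,A\var{x}_i)\le e(A).
\]
For \(N=1\), this recovers the objective of distributional PCA. For \(N\ge2\),
compare the dataset of two points \(\pm(1,0)\) with the dataset of two standard
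Gaussians on the horizontal axis. They have the same matrix \(S\). Under the
extremal planar chain, \eqref{eq:planar} shows that their total errors are
\(e(A)\) and \(\kappa_N^{-2}e(A)\). For \(N=2\), the lines are about
\(60.9^\circ\) apart, and the totals are about \(2.610\) and \(1.613\). So
whenever \(K_N=\kappa_N\), no formula in \(A\) and \(S\) can confine the error to
an interval with a smaller worst-case ratio.

\paragraph{Two consequences.}
Transportation-based PCA \citep{mpz22} compares distributions through their
optimal maps from a common reference \(\var{r}\). Let \(\nabla\phi_1\) and
\(\nabla\phi_2\) be two such maps, with \(\phi_1\) \(\alpha\)-strongly convex and
\(\nabla\phi_2\) \(\beta\)-Lipschitz on \(\R^d\). The convex conjugate
\(\phi_1^*\) has a \(1/\alpha\)-Lipschitz gradient, which inverts
\(\nabla\phi_1\). Applying Proposition~\ref{prop:two} to
\(\nabla\phi_2\circ\nabla\phi_1^*\), with \(\Lambda=\beta/\alpha\), bounds the
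distortion of this comparison:
\[
\E\|\nabla\phi_1(\var{r})-\nabla\phi_2(\var{r})\|^2
\le\frac{\Lambda+\sqrt{\Lambda^2+4}}{2}\,
W_2^2\big(\nabla\phi_1(\var{r}),\nabla\phi_2(\var{r})\big).
\]

Next, let \(T\) be a chain of \(N\) convex projections, and consider a bounded
inexact iteration with \(\|a^{t+1}-Ta^t\|\le\epsilon\). Closing the first
\(\ell\) iterates into a cycle and using \eqref{eq:cycle} gives
\[
\limsup_{\ell\to\infty}\frac1\ell\sum_{t<\ell}\|a^t-Ta^t\|^2\le N^2\epsilon^2,
\]
even if the sets have no common point. Firm nonexpansiveness alone cannot give
this. In Proposition~\ref{prop:fail}(b), the sequence \(a^t=e^{it\gamma}\) has
\(\epsilon=1-\cos\gamma\) and squared residual \(\sin^2\gamma\sim2\epsilon\).

\paragraph{Related work.}
Identity \eqref{eq:one} is the lemma of \citet{niculae}, who extends a result of
\citet{mpz19}. \citet{hamm} bound Wasserstein distances between affine images of
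a random vector in terms of its moments. \citet{manole} compare tangent and
Wasserstein distances when one potential is both smooth and strongly convex,
whereas the bound above places one condition on each potential. That rotations
can be products of positive definite matrices, the phenomenon behind
Proposition~\ref{prop:fail}(c), goes back to \citet{ballantine}.

The closest earlier results concern subspaces. For a contraction, finiteness of
the resolvent bound in Proposition~\ref{prop:linear} is Ritt's condition.
Products of orthogonal projections satisfy it \citep{delyon,badea}, and
\citet{swartworth} determined the possible numerical ranges of such products.
Combined with Proposition~\ref{prop:linear}, their result yields a bound of order
\(N\) for linear chains. These spectral arguments do not apply to convex sets,
where for \(N\ge3\) even the limit cycles have no variational characterization
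\citep{bcc}. We know of no earlier proof that \(K_N\) is finite for nonlinear
chains with \(N\ge3\), nor of an earlier determination of the exact constant for
linear ones.

Several of our tools are borrowed. Admissible functions are the multipliers of
\citet{zames} and \citet{willems} from control theory, brought to optimization by
\citet{lessard}. Lemma~\ref{lem:wirt} is an inequality of the type studied by
\citet{fan}. The multiplier in \eqref{eq:coef} is a discrete half-Laplacian with
a small twist in phase, in the spirit of the use of the Hilbert transform for
parabolic equations by \citet{kaplan}.

\end{document}
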